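# The Price of Merging Support Vectors on a Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Merging two support vectors into one is a standard way to keep a kernel SVM within a budget during stochastic gradient training. Its known guarantees depend on the degradation that a run happens to incur, so they do not say how large the budget must be. We answer this question for the Gaussian kernel. For data in the unit ball of $\mathbb R^d$, budget $B$ and regularization parameter $\lambda$, the best choice of pairs leaves an objective gap of at most a constant times $B^{-4/d}/(\lambda\min\{d,\ln B\})$. This bound is sharp for all $B$ and $d$. When the dimension is unrestricted, the budget needed for gap $\varepsilon$ is $\exp(\Theta(1/(\lambda\varepsilon)))$, even if pairs are chosen with knowledge of the future. The usual greedy choice of pairs has no dimension-free guarantee at all. In contrast, replacing the optimal merge by a coin toss between the two support vectors achieves gap $\varepsilon$ with budget $O(1/(\lambda\varepsilon))$.

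## 1. Introduction

A kernel classifier trained on a stream acquires a new support vector (SV) whenever an example violates the margin. Its memory use and update time therefore grow with the stream. Budgeted algorithms stop this growth by compressing the model whenever it holds more than $B$ SVs. The basic question about such an algorithm is how much accuracy a given budget costs.

Wang, Crammer & Vucetic (2010; 2012) combined the Pegasos algorithm with three kinds of compression: removal, projection and merging. Merging, which builds on Nguyen & Ho (2005), replaces two SVs by the single synthetic SV that best approximates their sum. It gave the best results in their experiments. It was later accelerated (Glasmachers & Qaadan, 2018), extended to larger groups (Qaadan & Glasmachers, 2018) and carried over to dual solvers (Qaadan et al., 2018).

Following Sutskever (2009), Wang et al. treat compression as an error in the gradient. They bound the gap to the optimal SVM by the average size of this error, and recommend minimizing the error greedily. The error itself is left unbounded. Guarantees in terms of $B$ are known for algorithms that keep a subset of the examples (Dekel et al., 2008; Zhao et al., 2012; Liao et al., 2024), and Le et al. (2017) analyze rounding examples to a cover of the input space. For merging we know of no earlier upper or lower bound in terms of the budget.

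This paper makes three contributions. First, we determine what merging can achieve under any rule for choosing pairs. The answer is governed by

$$\Gamma(B,d)=\frac{B^{-4/d}}{\min\{d,\ln B\}} .$$

In high dimension the gap falls only as $1/\ln B$. In particular, there is a noise-free problem on which the SVM objective is close to 0, while every merging algorithm of subexponential budget ends with hinge loss close to 1.

Second, we show that greedy minimization of the error does not attain even this rate. On a linearly separable problem that the SVM classifies perfectly, it misclassifies an entire class for every budget between a constant and $e^{\Omega(d)}$.

Third, we show that the loss comes from the bias of the optimal merge. An unbiased coin toss between the two SVs has gap $O(B^{-1-2/d}/\lambda)$. In the worst case this beats every merging rule by a power of $B$ as soon as $d\ge3$.

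The closest mathematical precedent is the covariance loss problem of Boedihardjo et al. (2024), solved sharply by Jain et al. (2023). Replacing a bounded random vector by its means on $B$ well-chosen cells changes its covariance by $\Theta(1/\sqrt{\ln B})$ in Frobenius norm, in the worst case. Our logarithm has the same origin. Here, however, merges are nonlinear, may combine opposite signs, and influence which later examples become SVs.

## 2. Budgeted Pegasos with Merging

### 2.1 Setting

We work with two classes. In this case the multi-class algorithm of Wang et al. (2010) with parameter $2\lambda$ is binary Pegasos with parameter $\lambda$, applied to $w=\mathbf w^{(1)}-\mathbf w^{(2)}$. Our lower bounds therefore apply to their algorithm.

Rescale the inputs so that the kernel is $k(x,z)=e^{-\|x-z\|^2/2}$. Let $\Phi$ be its feature map and write $w(x)=\langle w,\Phi(x)\rangle$. Examples $(x_t,y_t)\in\mathbb R^d\times\{\pm1\}$ are i.i.d. The SVM solution $w^*$ minimizes

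$$P(w)=\frac\lambda2\|w\|^2+\mathbb E\max\{0,1-yw(x)\}.$$

By strong convexity,

$$P(w)-P(w^*)\ge\frac\lambda2\|w-w^*\|^2. \tag{1}$$

We measure an algorithm by $\mathrm{gap}_N=\frac1N\sum_{t\le N}\mathbb EP(w_t)-P(w^*)$. The letters $c$ and $C$ denote positive absolute constants. We use the fact that the functions $x\mapsto x_i^2e^{-\|x\|^2/2}/\sqrt2$, one for each coordinate $i$, are orthonormal in the feature space (Steinwart et al., 2006).

### 2.2 Merging

An SV is a pair $(a,z)$ of a coefficient and a center. Merging replaces $(a_m,z_m)$ and $(a_n,z_n)$ by a pair $(a,z)$ that minimizes the norm of the *degradation*

$$\Delta=a_m\Phi(z_m)+a_n\Phi(z_n)-a\Phi(z).$$

Thus $z$ maximizes $|a_mk(z_m,z)+a_nk(z_n,z)|$. Optimality in $a$ and $z$ gives the familiar pre-image equations (Schölkopf et al., 1999),

$$a=\sum_{i=m,n}a_ik(z_i,z),\qquad az=\sum_{i=m,n}a_ik(z_i,z)\,z_i. \tag{2}$$

If the two signs agree, $z$ is a convex combination of the two centers.

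We index a pair so that $|a_m|\le|a_n|$. If the inequality is strict, reflection in the bisecting hyperplane shows that $z$ is at least as close to $z_n$ as to $z_m$. In a tie we choose a maximizer with this property.

**Algorithm 1: Budgeted Pegasos with merging**

Input: parameter $\lambda$, budget $B$
Initialize: no SVs, $w_1=0$

For $t=1,2,\dots$

1. Receive $(x_t,y_t)$.
2. If $y_tw_t(x_t)<1$, add the SV $(y_t,x_t)$.
3. Merge pairs of SVs so that at most $B$ remain.
4. Set $F_t=\sum_ja_j\Phi(z_j)$ and $w_{t+1}=F_t/(\lambda t)$.

A *merging scheme* is any way of choosing the pairs in Line 3. It may merge before the budget is full. In our lower bounds for all schemes, it may also be randomized, know the distribution, and see future examples.

Wang et al. (2010) also shrink the model into the ball of radius $1/\sqrt\lambda$ after each round. This step is optional in Pegasos (Shalev-Shwartz et al., 2011). Our upper bounds omit it, and all our lower bounds hold with or without it.

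### 2.3 The degradation

Define

$$R(x,z)=\Phi(x)-k(x,z)\big[\Phi(z)+\Phi'(z)(x-z)\big].$$

This is the part of $\Phi(x)$ orthogonal to $\Phi(z)$ and to the first derivatives of $\Phi$ at $z$. Equation (2) gives

$$\Delta=a_mR(z_m,z)+a_nR(z_n,z). \tag{3}$$

With $s=\langle x-z,x'-z\rangle$, we have

$$\langle R(x,z),R(x',z)\rangle=k(x,z)k(x',z)(e^s-1-s)\le s^2/2. \tag{4}$$

The inequality holds because $e^s-1-s\le s^2e^{|s|}/2$ and $k(x,z)k(x',z)\le e^{-|s|}$.

## 3. Analysis

We begin with two lemmas. The first describes the models that merging can reach. The second bounds the gap by the squared bias of budget maintenance.

**Lemma 1** After round $t$ of any merging scheme, there are a partition $I_1,\dots,I_B$ of $\{1,\dots,t\}$ and numbers $\kappa_s\in[0,1]$ such that

$$a_j=\sum_{s\in I_j}\kappa_sy_s,\qquad a_jz_j=\sum_{s\in I_j}\kappa_sy_sx_s\qquad(j\le B).$$

Parts may be empty, and unused slots have $a_j=0$. In particular, $\sum_j|a_j|\le t$.

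**Proof:** An example starts with $\kappa_s=1$ if it is added. Otherwise it has $\kappa_s=0$ and may be placed in any part. By (2), a merge unites two parts and multiplies their numbers $\kappa_s$ by kernel values, which lie in $[0,1]$. The optional shrinking step also multiplies them by a factor in $[0,1]$. ■

Let $E_t$ be the total degradation in round $t$, and let $b_t$ be its expectation given the earlier rounds. The next lemma is the standard Pegasos argument with a biased gradient.

**Lemma 2** Suppose Line 3 is any budget maintenance step that does not see the future and keeps $\sum_j|a_j|\le t$. Then

$$\mathrm{gap}_N\le\frac2{\lambda N}\sum_{t=1}^N\Big(\frac{4+\mathbb E\|E_t\|^2}{t}+\mathbb E\|b_t\|^2\Big).$$

**Proof:** Let $P_t$ be the objective on example $t$ alone. The update is $w_{t+1}=w_t-(\nabla_t+E_t)/(\lambda t)$, where $\nabla_t$ is a subgradient of $P_t$ at $w_t$ and $\|\nabla_t\|\le2$. Put $e_t=\|w_t-w^*\|$. Strong convexity of $P_t$ gives

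$$P_t(w_t)-P_t(w^*)\le\frac\lambda2\big((t-1)e_t^2-te_{t+1}^2\big)+\frac{4+\|E_t\|^2}{\lambda t}-\langle E_t,w_t-w^*\rangle .$$

By (1), the conditional expectation of the last term is at most

$$\|b_t\|e_t\le\|b_t\|^2/\lambda+\tfrac12\big(P(w_t)-P(w^*)\big).$$

Take expectations and sum over $t$. The first term telescopes to a nonpositive number, and rearranging gives the claim. ■

Our first lower bound uses a problem in dimension $d=2p$. The label is uniform. The input is $(\xi,0)$ if $y=1$ and $(0,\xi)$ if $y=-1$, where $\xi$ is uniform on $\{\pm\tau\}^p$. Varying $\tau$ is equivalent to varying the kernel width.

**Theorem 1** (*Merging needs an exponential budget*) Consider the problem above.

(a) For $\tau=p^{-1/2}$ the inputs have unit norm, and $P(w^*)\le1-\beta+2ep\lambda\beta^2$ for every $\beta\in[0,1]$.

(b) Let $\tau,\lambda>0$ and $t\ge pB$. With probability at least $1-2^{-t}$, under every merging scheme the expected hinge loss of $w_{t+1}$ on a fresh example is at least

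$$1-\frac{C\sqrt{\ln 8B}}{\lambda p^{3/2}} .$$

**Proof:** (a) Let $u(x)=\sqrt e\,\big(\sum_{i\le p}x_i^2-\sum_{i>p}x_i^2\big)e^{-\|x\|^2/2}$. Then $\|u\|^2=4ep$, and $yu(x)=1$ on every example. Evaluate $P$ at $\beta u$.

(b) We first show that, with the stated probability,

$$\sum_j|a_j|\,\|z_j\|\le2\tau t\sqrt{\ln8B}. \tag{5}$$

By Lemma 1 and convexity, the left side is at most the maximum of $\sum_j\|S_j\|$, where $S_j=\sum_{s\in I_j}\pm x_s$. The maximum is over the $(2B)^t$ choices of a part and a sign for each example.

Fix one choice, condition on the labels, and put $Z=\sum_j\|S_j\|^2/|I_j|$, summing over nonempty parts. Then $Z$ is a sum of squares of at most $2pB$ independent variables. Each such variable $X$ is sub-Gaussian with variance proxy $\tau^2$, so $\mathbb Ee^{X^2/(4\tau^2)}\le\sqrt2$. Hence

$$\Pr(Z\ge4\tau^2t\ln8B)\le2^{pB}(8B)^{-t}\le(4B)^{-t}.$$

A union bound and the inequality $\sum_j\|S_j\|\le\sqrt{tZ}$ prove (5).

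Next we bound the contribution of one center to the average margin,

$$\psi(z)=\mathbb E[y\,k(x,z)]=\tfrac12e^{-(p\tau^2+\|z\|^2)/2}\Big(\prod_{i\le p}\cosh\tau z_i-\prod_{i>p}\cosh\tau z_i\Big).$$

Both products lie in $[1,e^{\tau^2\|z\|^2/2}]$. For $\tau^2\le1/2$ it follows that

$$|\psi(z)|\le\tfrac14\tau^2e^{-p\tau^2/2}\|z\|^2e^{-\|z\|^2/4}\le\tfrac14\tau^2e^{-p\tau^2/2}\|z\| .$$

Combining this with (5) and $\tau^3e^{-p\tau^2/2}\le2p^{-3/2}$, we get

$$\mathbb E_{x,y}[y\,w_{t+1}(x)]=\frac1{\lambda t}\sum_ja_j\psi(z_j)\le\frac{\sqrt{\ln8B}}{\lambda p^{3/2}} .$$

For $\tau^2>1/2$, each random coordinate contributes a factor of at most $(1+e^{-\tau^2/2})/2<0.9$ to the class-conditional mean of $k(x,z)$. The average margin is then at most $0.9^p/\lambda\le C/(\lambda p^{3/2})$. In both cases the hinge loss is at least one minus the average margin. ■

For example, take $\tau=p^{-1/2}$ and $\lambda=1/(200ep)$. Then $P(w^*)\le0.01$. Yet for $B\le e^{cd}$ and large $d$, the hinge loss of every merging scheme eventually stays above $0.99$.

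The second lower bound covers all budgets and dimensions. It uses strong regularization, where the algorithm only has to track a kernel mean.

**Theorem 2** (*Lower bound for every budget and dimension*) For every $B\ge2$ and $d\ge1$ there is a distribution on the unit ball such that, for every $\lambda\ge2$ and every merging scheme,

$$\liminf_N\ \mathrm{gap}_N\ge c\,\Gamma(B,d)/\lambda .$$

**Proof:** Put $p=\min\{d,\lceil\ln B\rceil\}$. Let $x$ be uniform on the ball of radius $1/3$ in the first $p$ coordinates, and let $y=1$. Since $\|w_t\|\le1/\lambda\le1/2$, every example is added and no shrinking occurs. All centers stay in the ball, and $w^*=\mathbb E\Phi(x)/\lambda$.

We test the model against $g(x)=\sum_{i\le p}x_i^2e^{-\|x\|^2/2}$, which has norm $\sqrt{2p}$. On the ball, $\|\nabla g\|\le2/3$ and

$$\nabla^2g=e^{-\|x\|^2/2}\big[(2-\|x\|^2)I-(4-\|x\|^2)xx^T\big]\succeq I .$$

Let $\ell=g(z)+\langle\nabla g(z),x-z\rangle$, which is at least $-4/9$. Then

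$$\langle g,R(x,z)\rangle=\big(g(x)-\ell\big)+\big(1-k(x,z)\big)\ell\ \ge\ \big(\tfrac12-\tfrac29\big)\|x-z\|^2 .$$

Let $Q_t$ be the sum of $a_m\|z_m-z\|^2+a_n\|z_n-z\|^2$ over all merges up to round $t$. By (3),

$$\sum_{s\le t}g(x_s)-\langle g,F_t\rangle\ge Q_t/4. \tag{6}$$

We now bound $Q_t$ from below. Let $z(s)$ be the current center of the part containing example $s$. By Lemma 1, each center is the $\kappa$-weighted mean of its part. A merge therefore increases $\sum_s\kappa_s\|x_s-z(s)\|^2$ by at most its contribution to $Q_t$. It increases $\sum_s(1-\kappa_s)$ by $\sum_ia_i(1-k(z_i,z))$, which is at most half that contribution. Since all distances are below 1,

$$\sum_{s\le t}\|x_s-z(s)\|^2\le2Q_t .$$

Any $B$ balls of radius $B^{-1/p}/6$ hold at most half of the probability mass. Hence $\mathbb E\min_j\|x-z_j\|^2\ge B^{-2/p}/72$ for every set of $B$ centers. The law of large numbers holds uniformly over this compact family of continuous functions. So, almost surely, $\liminf Q_t/t\ge B^{-2/p}/144$.

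Together with (6), this gives $\liminf\lambda\langle g,w^*-w_t\rangle\ge cB^{-2/p}$. By (1) and Fatou's lemma, the limiting gap is at least $cB^{-4/p}/(\lambda p)$. Finally, $p\le2\min\{d,\ln B\}$, and $B^{-4/p}\ge e^{-4}$ whenever $p<d$. ■

## 4. Budget Maintenance Strategies

### 4.1 Budget maintenance through optimal pairing

By (4), the bias of merging within a group of examples is controlled by the Frobenius norm of the group's covariance. In high dimension this can be much smaller than the squared diameter. We therefore form groups that have small variance in every direction. The following decomposition is in the spirit of Eldan (2020).

**Lemma 3** Let $\nu$ be a distribution on a ball of radius $h$, let $L\ge1$, and put $\theta=h^2/L$. Then $\nu$ is a mixture of at most $2e^L$ distributions. Apart from one remainder of weight at most $e^{-L}$, each component $\mu$, with mean $\bar x$, satisfies

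$$\mathbb E_\mu e^{\langle v,x-\bar x\rangle}\le e^{\theta\|v\|^2/2}\quad\text{for all }v. \tag{7}$$

**Proof:** Let $\bar x$ maximize $M(z)=\int e^{-\|x-z\|^2/(2\theta)}d\nu(x)$. Remove from $\nu$ the piece $e^{-\|x-\bar x\|^2/(2\theta)}d\nu(x)$, and let $\mu$ be this piece after normalization. Then

$$\mathbb E_\mu e^{\langle v,x-\bar x\rangle}=e^{\theta\|v\|^2/2}\,M(\bar x+\theta v)/M(\bar x).$$

Maximality gives (7), which in turn forces $\bar x$ to be the mean of $\mu$. Evaluating $M$ at the center of the ball shows that the piece holds at least a fraction $e^{-L/2}$ of the mass.

Repeat the construction on what is left. After $\lceil Le^{L/2}\rceil\le2e^L-1$ steps, the remaining mass is at most $e^{-L}$. ■

Call a component satisfying (7) *regular*. Its covariance $\Sigma$ has $\Sigma\preceq\theta I$ and trace at most $h^2$. Thus, for every unit vector $v$,

$$\|\Sigma\|_F^2\le\theta h^2,\qquad\mathbb E_\mu\langle v,x-\bar x\rangle^4\le16\theta^2. \tag{8}$$

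**Theorem 3** (*Matching upper bound*) For every distribution with inputs in the unit ball of $\mathbb R^d$ and every $B\ge2$, there is a merging scheme that does not see the future and satisfies, for all $\lambda>0$ and $N\ge2$,

$$\mathrm{gap}_N\le\frac C\lambda\Big(\Gamma(B,d)+\frac{B\ln N}N\Big).$$

**Proof:** Fix $h\le1$ and $L\ge1$. Partition the unit ball into $n_h\le(3/h)^d$ sets, each contained in a ball of radius $h$, taking $n_1=1$. Apply Lemma 3 to each class within each set. This writes the data distribution as a mixture $\sum_j\pi_j\mu_j$ of at most $4n_he^L$ components, each with a single label.

The scheme keeps one SV per component. On receiving an example, it draws the component index from its conditional distribution given that example. If the example is added, it is merged at once with that component's SV, if there is one. Merging is no worse than dropping the new SV, so $\|E_t\|\le1$. By Lemma 2, it remains to bound the bias.

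*One merge.* Suppose the label is positive; the other case is symmetric. Let $(a,z)$ absorb $(1,x)$ and become $(a',z')$, and put $\kappa=k(x,z)\in[e^{-2},1]$. Optimality gives $a'\ge a+\kappa$, and (2) gives $a'(z'-z)=k(x,z')(x-z)$. The first two derivatives of $\Phi$ are bounded by absolute constants. So (2), (3) and (4) yield

$$a'=a+\kappa+O(1/a),\quad z'=z+\frac\kappa a(x-z)+O(1/a^2),\quad\Delta=R(x,z)+O(1/a). \tag{9}$$

Let $\delta_t=1/a$ if round $t$ contains such a merge. Let $\delta_t=1$ if it creates the first SV of a component, and $\delta_t=0$ otherwise. Each merge raises $a$ by at least $e^{-2}$, so $\sum_{t\le N}\delta_t\le CB\ln N$ when there are at most $B$ components.

*The bias.* Condition on the rounds before $t$. For component $j$ with mean $\bar x_j$, let $\zeta_j=z_j-\bar x_j$. If it has no SV yet, set $z_j=\bar x_j$. Let $\chi(x)$ indicate a margin violation, and put $q_j=\mathbb E_{\mu_j}\chi$.

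We use (4), then the inequality $(x-z_j)(x-z_j)^T\preceq2(x-\bar x_j)(x-\bar x_j)^T+2\zeta_j\zeta_j^T$, and then (8). For a regular component this gives

$$\|\mathbb E_{\mu_j}[\chi R(x,z_j)]\|^2\le\tfrac12\big\|\mathbb E_{\mu_j}[\chi\,(x-z_j)(x-z_j)^T]\big\|_F^2\le4\theta h^2+4q_j\|\zeta_j\|^4 .$$

For a remainder, (4) bounds the left side by $8h^4$. Put $U_t=\sum_{j\text{ regular}}\pi_jq_j\|\zeta_j\|^4$. By (9) and Jensen's inequality,

$$\mathbb E\|b_t\|^2\le C\big(\theta h^2+h^4e^{-L}+\mathbb EU_t+\mathbb E\delta_t\big). \tag{10}$$

*The drift of the centers.* A center sees only margin violators, so it need not converge to the mean of its component. We control $U_t$ with the potential $\Psi=\sum_{j\text{ regular}}|a_j|\,\|\zeta_j\|^4$.

Let $Y=\langle\zeta_j/\|\zeta_j\|,x-\bar x_j\rangle$, with $Y=0$ if $\zeta_j=0$. By (9), adding $x$ to a regular component $j$ changes $\Psi$ by

$$\kappa\big(4\|\zeta_j\|^3Y-3\|\zeta_j\|^4\big)+O(\delta_t)\ \le\ -e^{-2}\|\zeta_j\|^4+4Y^4+O(\delta_t).$$

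Here we used $4s^3Y\le2s^4+4Y^4$. The vector $\zeta_j$ is determined by the past, so (8) bounds the conditional mean of $Y^4$ by $16\theta^2$. Since $\Psi$ starts at 0 and stays nonnegative,

$$\sum_{t\le N}\mathbb EU_t\le C(\theta^2N+B\ln N).$$

Inserting this into (10) and applying Lemma 2, we obtain

$$\mathrm{gap}_N\le\frac C\lambda\Big(\frac{h^4}L+\frac{B\ln N}N\Big).$$

*The parameters.* If $B\ge(12e)^d$, take $L=d$ and $h=12eB^{-1/d}$. If $4e\le B<(12e)^d$, take $h=1$ and $L=\ln(B/4)$. In both cases $4n_he^L\le B$ and $h^4/L\le C\,\Gamma(B,d)$. If $B<4e$, keep one SV per class. Then $\|b_t\|\le1$ and $\Gamma(B,d)\ge c$, so Lemma 2 suffices. ■

**Corollary 1** (*The budget required by merging*) Let $B^*(\lambda,\varepsilon)$ be the least budget such that, in every dimension and for every distribution on the unit ball, some merging scheme has $\limsup_N\mathrm{gap}_N\le\varepsilon$. For $\varepsilon\le1/4$ and $\lambda\varepsilon\le c$,

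$$B^*(\lambda,\varepsilon)=\exp\big(\Theta(1/(\lambda\varepsilon))\big).$$

**Proof:** The upper bound follows from Theorem 3 and $\Gamma(B,d)\le1/\ln B$.

For the lower bound, use Theorem 1 with $p=\lfloor1/(16e\lambda\varepsilon)\rfloor$ and $\beta=4\varepsilon$. Then $P(w^*)\le1-2\varepsilon$. A limiting gap of at most $\varepsilon$ therefore requires $C\sqrt{\ln8B}\ge\lambda\varepsilon p^{3/2}$. This implies $\ln8B\ge c/(\lambda\varepsilon)$. ■

### 4.2 Budget maintenance through greedy pairing

Call a scheme *greedy* if it merges only when there are $B+1$ SVs, and chooses a pair with $|a_m|\le|a_n|$ such that no other partner of $m$ gives a smaller $\|\Delta\|$. This covers both rules of Wang et al. (2010): the search over all pairs, and the faster rule that takes $m$ to be the smallest SV.

Greedy schemes are vulnerable to hubs, points that are the nearest neighbors of many others (Radovanović et al., 2010). If one class is tight and the other diffuse, every diffuse example can be absorbed by an SV of the wrong class. We first show that, among distant partners, greedy merging prefers the nearest.

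**Lemma 4** Let $0<|a_m|\le|a_n|$ and $r=\|z_m-z_n\|\to\infty$. Uniformly in the coefficients, the merged SV has the sign of $a_n$ and center $z_n+o(1)$, and

$$\|\Delta\|^2=a_m^2\big(1-(1+o(1))r^2e^{-r^2}\big).$$

**Proof:** Normalize so that $(a_n,z_n)=(1,0)$ and $(a_m,z_m)=(b,x)$, and put $\kappa=e^{-r^2/2}$. Since $z$ is at least as close to $0$ as to $x$, we have $k(x,z)\le e^{-r^2/8}$. Also $|a|\ge1-\kappa$, so $a=1+o(1)$.

By (2), $az=b\,k(x,z)x$. This first gives $r\|z\|=o(1)$, and then $z=(1+o(1))b\kappa x$. Expanding $a=k(0,z)+b\,k(x,z)$ yields

$$a=1+b\kappa+\big(\tfrac12+o(1)\big)b^2\kappa^2r^2 .$$

Substitute this into $\|\Delta\|^2=1+b^2+2b\kappa-a^2$. ■

**Theorem 4** (*Greedy merging has no dimension-free guarantee*) For every $0<\lambda\le1/16$ there are positive constants $D,B_0,c_0$ with the following property. In every sufficiently large dimension $d$, there is a distribution on the ball of radius $D$, with two equally likely and linearly separable classes, on which $w^*$ makes no errors. For every $B\ge B_0$ and every greedy scheme, with probability at least $0.9$, every iterate $w_{t+1}$ with

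$$10B/\lambda\le t\le e^{c_0d}$$

has $P(w_{t+1})-P(w^*)\ge c_0$ and misclassifies the next example if it is negative.

**Proof:** We choose $D$ large, then $B_0$ large and $c_0$ small. Terms $o(1)$ vanish as $D\to\infty$, uniformly in $d$, $B$ and $t$.

A positive example is $x=0$. A negative example is $x=(\rho,\xi)$, where $\rho^2=D^2/2-1$ and $\xi$ is a uniform sign vector scaled so that $\|\xi\|^2=D^2/2+1$. For two negative examples,

$$\|x\|=D,\qquad\|x-x'\|^2=D^2+2-2\langle\xi,\xi'\rangle .$$

*The SVM.* Let $\beta=2\lambda+e^{-D^2/2}$, and let $w=(\beta\Phi(0)-\mathbb E\Phi(x'))/(2\lambda)$, averaging over negative $x'$. Then $w(0)=1$.

For negative $x$ and large $d$, Jensen's and Hoeffding's inequalities give $e^{-D^2/2-1}\le\mathbb Ek(x,x')<2\lambda$. Hence $-1<w(x)\le-e^{-D^2/2}$. Since $\beta\in[0,1]$, zero is a subgradient of $P$ at $w$. So $w=w^*$, and it makes no errors.

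*Typical samples.* Draw an extra negative example $x_0$ as a test point. By Hoeffding's inequality and union bounds, the following hold together with probability at least $0.9$.

- Among $x_0$ and the first $e^{c_0d}+1$ examples, all pairs of negatives have $|\langle\xi,\xi'\rangle|\le1/2$. In particular, $\langle x,x'\rangle>0$ and $\|x-x'\|^2\ge D^2+1$.
- Whenever $t\ge B_0$ and $t-s\ge\lambda t/8$, at least a quarter of the labels in rounds $s+1,\dots,t$ are positive.

*Invariants.* Summing over positive SVs, define

$$A=\sum a_j,\qquad V=\sum a_j\|z_j\|,\qquad W=\sum a_j(1-\|z_j\|^2).$$

We prove the following by induction on $t$.

1. Every negative SV is an unmerged example, with $|a_j|\le1$.
2. Every positive SV has $\|z_j\|\le1/2$, and $-z_j$ is a nonnegative combination of negative examples.
3. $V\le tDe^{-D^2/2}$.
4. No merge increases $A$, or decreases $W$ by more than $1/8$.

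These statements hold until the first merge. Assume them through round $t\ge B_0$.

*There is positive weight near the origin.* A positive example is added in round $s$ only if $F_{s-1}(0)<\lambda s$. Also $F_{s-1}(0)\ge e^{-1/8}A_{s-1}-se^{-D^2/2}$. It follows that $A_s\le1.5\lambda s+1$.

The negative part of $F_s$ has squared norm at most $s+s^2e^{-D^2/2}$. Therefore $\|F_s\|\le\sqrt\lambda\,s$ for $s\ge B_0/2$ before any shrinking, so shrinking is inactive in those rounds.

Let $s$ be the last round in $[t/2,t]$ with $W_s\ge\lambda t/4$, or $s=\lceil t/2\rceil$ if there is none. Since $A\le4W/3$, every positive example in rounds $s+2,\dots,t$ violates the margin and adds 1 to $W$.

If $t-s<\lambda t/8$, then $W_t\ge\lambda t/4-\lambda t/64$. Otherwise $W_t\ge W_s+(t-s)/8-1\ge\lambda t/4-1$. In both cases $A_t\ge\lambda t/8$.

Call a positive SV *inner* if $\|z_j\|\le D^{-2}$. By Invariant 3, inner SVs have total weight at least $\lambda t/10>1$. An inner SV is at squared distance $D^2+o(1)$ from every negative example.

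*The next merge.* We use the following consequence of (2), where $r_i=\|z_i-z\|$:

$$a(1-\|z\|^2)=\sum_{i=m,n}a_ie^{-r_i^2/2}\big(1-\|z_i\|^2+r_i^2\big). \tag{11}$$

For a positive SV with $r_i\le1$, the corresponding term is at least $a_i(1-\|z_i\|^2)$, because $e^{r_i^2/2}\le1+r_i^2$.

Suppose first that $m$ is positive. If $n$ were negative, then $a_m\le1$, so another positive SV would exist. That SV is within distance 1 and offers $\|\Delta\|^2\le(1-e^{-1})a_m^2$. By Lemma 4 this beats $n$, a contradiction. So $n$ is positive, and the invariants follow from (2) and (11).

Now suppose that $m$ is negative. Its squared distance to any other negative SV is at least $D^2+1$. By Invariant 2, its squared distance to a positive SV $j$ is at least $D^2+\|z_j\|^2$.

Compare $n$ with an inner SV using Lemma 4. If the inner SV is lighter than $m$, its degradation is only smaller. The comparison gives $\|z_m-z_n\|^2\le D^2+o(1)$. Hence $n$ is positive and $\|z_n\|=o(1)$.

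By Lemma 4, the merged SV is positive and $\|z\|=o(1)$. By (2), $-z$ is again a nonnegative combination of negative examples, so $k(z_m,z)\le e^{-D^2/2}$. Thus $A$ does not increase, $V$ grows by at most $De^{-D^2/2}$, and by (11) $W$ falls by at most $o(1)$. This completes the induction.

*The errors.* Let $x$ be $x_0$, or the next example if it is negative. For $t\ge10B/\lambda$,

$$F_t(x)\ge e^{-D^2/2}\big((1-o(1))\lambda t/10-Be^{-1/2}\big)>0 .$$

So $x$ is misclassified. Evaluating at $x_0$ also gives $\|w_{t+1}-w^*\|\ge e^{-D^2/2}$, and (1) bounds the gap from below. ■

### 4.3 Budget maintenance through a coin toss

Lemma 2 charges little for variance, which suggests giving up the smallest degradation in exchange for zero bias. When there are $B+1$ SVs in round $t$, we replace Line 3 by the following step.

1. Among the SVs with $|a_j|\le2t/B$, find the closest pair of equal sign.
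2. Replace it by one SV with coefficient $a_m+a_n$. Its center is $z_m$ with probability $a_m/(a_m+a_n)$, and $z_n$ otherwise.

This is a form of local pivotal sampling (Deville & Tillé, 1998; Grafström et al., 2012). Unbiased removal was used for budgeted learning by Zhao et al. (2012).

**Theorem 5** (*Gap of the coin toss*) For $B\ge2$, every distribution and every $\lambda>0$,

$$\mathrm{gap}_N\le\frac{8(1+\ln N)}{\lambda N}+\frac{8H}{\lambda B}$$

with $H=2$. For inputs in the unit ball, the same holds with $H=\min\{2,256B^{-2/d}\}$.

**Proof:** Since $\sum_j|a_j|\le t$, fewer than $B/2$ SVs exceed the threshold. So at least $\max\{2,B/4\}$ eligible SVs share a sign. In the unit ball, a volume comparison shows that two of them are within distance $4(B/4)^{-1/d}\le16B^{-1/d}$. As $\|\Phi(x)-\Phi(z)\|^2\le\min\{2,\|x-z\|^2\}$, the chosen pair always satisfies $\|\Phi(z_m)-\Phi(z_n)\|^2\le H$.

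Let $v_t=a_ma_n$ for the pair chosen in round $t$, and $v_t=0$ if there is none. Given the pair, $E_t$ has mean zero and second moment $v_t\|\Phi(z_m)-\Phi(z_n)\|^2\le Hv_t$.

The step increases $\sum_ja_j^2$ by $2v_t$. For $t>B$, all coefficients have magnitude at most $4t/B$. Hence $\sum_{s\le t}v_s\le2t^2/B$, and summation by parts gives $\sum_{t\le N}v_t/t\le4N/B$. Apply Lemma 2 with $b_t=0$. ■

The pair can be found cheaply. Eppstein (2000) maintains a closest pair under an arbitrary distance function, in linear space and with $O(B\log^2B)$ amortized distance evaluations per insertion or deletion. An eligible SV stays eligible until it is replaced, so we need $O(1)$ such updates per round on average. The cost matches that of the fast greedy rule up to logarithmic factors.

## 5. Conclusion

We determined how the worst-case accuracy of support vector merging depends on the budget. In dimension $d$ the best exponent is $4/d$. With unrestricted dimension the required budget is exponential in $1/(\lambda\varepsilon)$, whereas an unbiased coin toss needs a budget linear in that quantity. Minimizing the degradation of each step can therefore make the required budget exponentially larger.

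These are worst-case results for a given SVM objective, and they are consistent with the success of merging on particular data sets. They do not exclude better classification after retuning $\lambda$. The scheme of Theorem 3 depends on the data distribution, and its purpose is to show that the lower bounds are sharp. Theorem 4 uses merges between opposite labels, which some implementations forbid; Theorems 1 and 2 cover those implementations too. The sharp dependence on small $\lambda$ in fixed dimension, and on the number of classes, remains open.
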